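# How Little Selection Does the Univariate Marginal Distribution Algorithm Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In each generation, the Univariate Marginal Distribution Algorithm (UMDA) samples $\lambda$ search points and keeps the best $\mu$. Its known runtime guarantees require the discarded fraction $\alpha=1-\mu/\lambda$ to be at least a constant. We determine how small this fraction can be, for all polynomial population sizes and with the standard margins.

For $\ln^2 n\le\lambda\le n/\ln\ln n$, the threshold for optimising OneMax in polynomial time is $\alpha=\Theta(1/\sqrt{\log n\log\log n})$. For smaller populations, genetic drift raises the threshold. For $\lambda=n^{1+\Omega(1)}$, it is necessary and sufficient to discard of the order of $n/(\log n\log\log n)$ individuals, regardless of $\lambda$. Below the threshold, and for sufficiently large populations, the expected optimisation time is $e^{(1+o(1))L}$ for an explicit quantity $L$. The lower bound holds for every function with a unique optimum and every rule for choosing which individuals to discard.

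## 1 Introduction

Estimation of Distribution Algorithms optimise by alternately sampling from a probabilistic model and fitting the model to the better samples. One of the simplest is the UMDA of Mühlenbein and Paaß [16]. Its model is a product distribution on $\{0,1\}^n$, fitted to the best $\mu$ of $\lambda$ samples. The marginals are kept in $[1/n,1-1/n]$, so that no bit value is lost forever. These margins also keep introducing wrong bit values, which selection has to remove.

For algorithms based on mutation alone, the amount of selection needed is well understood. The $(\mu,\lambda)$ EA takes exponential time on OneMax if $\lambda\le(1-\varepsilon)e\mu$, as follows from the work of Lehre [13]. Antipov, Doerr and Yang [1] examined the transition at $\lambda\approx e\mu$ in detail. Rowe and Sudholt [18] located the logarithmic population size needed by the $(1,\lambda)$ EA.

Dang, Lehre and Nguyen [4] analysed the UMDA with the level-based theorem. They obtained the bound $O(n\lambda\log\lambda+n^2)$ on LeadingOnes and BinVal for $\lambda\ge(1+\varepsilon)e\mu$. On OneMax with small populations, they obtained $O(\lambda n)$ for $\lambda\ge(13+\varepsilon)e\mu$. Doerr and Krejca [6] later quantified the benefit of stronger selection on LeadingOnes, and Lehre and Nguyen [14] showed that the factor $e$ is necessary on that function.

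On OneMax the factor $e$ is not necessary. Witt [19] proved the bound $O(\lambda n)$ for every constant ratio $\lambda/\mu>1$. The lower bound $\Omega(\mu\sqrt n+n\log n)$ of Krejca and Witt [12] concerns the same regime. None of these results says where the algorithm stops working, and we know of no runtime analysis with $\lambda/\mu\to1$.

This paper asks how small the discarded fraction $\alpha=1-\mu/\lambda$ can be. The answer is governed by the solution $L$ of
$$\alpha\sqrt{2L\ln(1/\alpha)}=\frac1{1+2(\mu/n)\ln L}.$$
We show that no selection rule lets the UMDA sample a given point with probability much above $e^{-L}$. On OneMax, truncation selection attains this probability, including the constant in the exponent, unless the population is too small to withstand genetic drift. We also prove that this exception is real. Together, the three results give the efficiency threshold for all polynomial $\lambda$ (Corollary 9). Table 1 compares them with earlier work.

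**Table 1.** Expected optimisation time of the UMDA with margins. The earlier upper bounds and the bound of [14] assume $\mu\ge C\log n$. See the statements for the full conditions.

| Problem | Selection | Runtime |
|---|---|---|
| LeadingOnes | $\lambda\ge(1+\varepsilon)e\mu$ | $O(n\lambda\log\lambda+n^2)$ [4] |
| LeadingOnes | $\lambda\le(1-\varepsilon)e\mu$ | $e^{\Omega(\mu)}$ [14] |
| OneMax | $\lambda=\Omega(\mu)$, $\mu=O(\sqrt n)$ | $O(\lambda n)$ [4] |
| OneMax | $\lambda=(1+\Theta(1))\mu$ | $O(\lambda n)$ [19] |
| Any unique optimum | $\lambda=(1+o(1))\mu$ | at least $e^{(1-o(1))L}$ [Thm. 5] |
| OneMax | $\lambda=(1+o(1))\mu$ | at most $\mathrm{poly}(n)+e^{(1+o(1))L}$ [Thm. 7] |
| OneMax | $\lambda\le\ln^2n$, $\mu\alpha^2\ln(1/\alpha)\le c\ln n$ | $e^{\Omega(n^{2/3})}$ [Thm. 8] |

*Related ideas.* Population geneticists have long known that truncation selection can remove harmful mutations with few selective deaths; see Crow and Kimura [3] and Kondrashov [11]. The equation for $L$, with right-hand side $1$, is the classical heuristic balance between mutation and the response to selection. This response also underlies the breeder's models of Mühlenbein and Schlierkamp-Voosen [17].

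Our exponential potentials follow Kimura's fixation formula [10]. Lemma 12(a) is an asymptotically sharp counterpart, for $\alpha\to0$, of Witt's estimate of the bias of a marginal [19]. The plan of keeping the sampling variance high in order to exhibit genetic drift is due to Lengler, Sudholt and Witt [15].

Section 2 fixes the notation and collects known tools. Section 3 proves the general lower bound. Section 4 treats OneMax, first for large and then for small populations. Section 5 derives the threshold, and Section 6 concludes. Three technical lemmas are proved in the Appendix.

## 2 Preliminaries

We write $u_+=\max\{u,0\}$ and $\operatorname{cap}(u)=\max\{1/n,\min\{1-1/n,u\}\}$. The function $\mathrm{OneMax}(x)=\sum_ix_i$ has the unique maximum $1^n$.

### 2.1 Univariate Marginal Distribution Algorithm

The algorithm starts with $p_0(i)=1/2$ for all $i\in\{1,\dots,n\}$. Generation $t$ has three steps.

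1. Sample $\lambda$ individuals independently. Their bits are independent, and bit $i$ is one with probability $p_t(i)$.
2. Select $\mu$ of them and discard the other $k=\lambda-\mu\ge1$.
3. Set $p_{t+1}(i)$ to the capped frequency of ones at position $i$ among the selected individuals.

The standard algorithm uses *truncation selection*: it keeps the fittest individuals and breaks ties uniformly at random. By a *selection rule* we mean any way of choosing the $k$ discarded individuals, possibly depending on the whole history. The optimisation time $T$ is the number of individuals sampled until the optimum first appears.

It is convenient to count zeros. For the current model, put
$$q_i=1-p_t(i),\qquad D=\sum_iq_i,\qquad\sigma^2=\sum_iq_i(1-q_i).$$
Then $1/2\le\sigma^2\le D$, and a sample equals $1^n$ with probability $\prod_i(1-q_i)\le e^{-D}$.

Let $z_i$ be the frequency of zeros at position $i$ among all $\lambda$ samples, and $x_i$ that among the selected ones. A prime marks the next generation, so $q_i'=\operatorname{cap}(x_i)$. One-step expectations are conditional on the past.

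### 2.2 Weak Selection

Throughout, $\mu$ and $\lambda$ are functions of $n$ such that
$$\alpha=k/\lambda\to0\qquad\text{and}\qquad\lambda\le n^{O(1)}.$$
All statements are for sufficiently large $n$. Constants may depend on the degree of the polynomial bounding $\lambda$. We put $\ell=\ln(1/\alpha)$, so that $\ell\to\infty$ and $\ell\le\ln\lambda=O(\log n)$.

**Definition 1.** The *selection intensity* is $I=\alpha\sqrt{2\ell}$. For $M\ge1$, let
$$b(M)=\frac1{1+2(\mu/n)\ln M}.$$
The *load* is the unique $L\ge1$ with $I\sqrt L=b(L)$.

Thus $M\le L$ if and only if $I\sqrt M\le b(M)$. In particular, $L\le I^{-2}$.

Informally, when the samples have about $M$ zeros, selection removes $I\sqrt M$ of them per generation and the margins put $b(M)$ back. A margin acts only on a marginal that touches it. This happens less often in a large population, which is why $b$ decreases with $\mu$.

### 2.3 Probabilistic Tools

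A Poisson-binomial variable is a sum of independent Bernoulli variables. We use the following known facts.

**Lemma 2.**

1. The mass function of a Poisson-binomial variable $Y$ is log-concave, and hence so is $j\mapsto\Pr(Y\ge j)$. Every mode is within distance $1$ of the mean [5].
2. For such $Y$ and all $j$, we have $\Pr(Y=j)\le1/(2\sqrt{\operatorname{Var}Y})$ [2].
3. The moment generating function of a hypergeometric variable is at most that of the binomial variable with the same number of draws and the same mean [8, Theorem 4].
4. Independent integer variables with log-concave mass functions are negatively associated when conditioned on their sum [7], [9, Theorem 2.6]. Negative association is preserved under independent unions and under non-decreasing functions of disjoint subfamilies. It implies $\mathbb E\prod_if_i(X_i)\le\prod_i\mathbb Ef_i(X_i)$ for non-negative, non-decreasing $f_i$ [9].

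## 3 Runtime of the UMDA on Functions with a Unique Optimum

We first bound what can be achieved in one generation by discarding $k$ individuals.

**Lemma 3.** *For all constants $K\ge1$ and $\varepsilon\in(0,1]$ there is a constant $C$ with the following property. Let $h$ be $1$-Lipschitz on $[0,1]$ with $h(u)+Ku^2$ convex. Let $C\ell\le M\le I^{-2}$ and $0<\theta\le\mu/\sqrt M$. Then, under every selection rule,*
$$-\frac1\theta\ln\mathbb E\,e^{-\theta\sum_ih(x_i)}\ \ge\ \sum_i\mathbb Eh(z_i)-\frac{(1+\varepsilon)I}{2\sqrt M}(M+\sigma^2)-\frac{4\theta\sigma^2}\lambda .$$

*Proof.* Condition on $z=(z_1,\dots,z_n)$ and put $Q=\sum_iz_i(1-z_i)$. For a set $S$ of $k$ sample indices, let $r_i$ be the number of zeros at position $i$ within $S$, minus $kz_i$. If $S$ is discarded, then $x_i=z_i-r_i/\mu$. Therefore
$$h(x_i)\ge h(z_i)-d_ir_i/\mu-Kr_i^2/\mu^2,$$
where $d_i\in[-1,1]$ is a one-sided derivative of $h$ at $z_i$.

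We have $|r_i|\le k$ and $|r_i|\le\pm r_i+4kz_i(1-z_i)$, where the sign is positive if $z_i\le1/2$ and negative otherwise. Hence
$$\sum_ih(x_i)\ge\sum_ih(z_i)-\frac1\mu\max_SY_S-4K(k/\mu)^2Q,\qquad Y_S=\sum_iw_ir_i.$$
The weights $w_i=d_i\pm Kk/\mu$ depend only on $z$ and satisfy $|w_i|\le1+o(1)$.

Put $\tau=\sqrt{2\ell/M}\le\sqrt{2/C}$. For fixed $S$, the $r_i$ are independent centred hypergeometric variables. By Lemma 2(3), for large $C$,
$$\mathbb E[e^{\tau Y_S}\mid z]\le\exp\big((1+\varepsilon/2)k\tau^2Q/2\big).$$
There are $\binom\lambda k\le e^{k(\ell+1)}$ sets $S$. Summing over them and applying Jensen's inequality with the exponent $\theta/(\tau\mu)\le1$ gives
$$\mathbb E\big[e^{(\theta/\mu)\max_SY_S}\mid z\big]\le\exp\Big(\frac{\theta k}\mu\Big(\frac{\ell+1}\tau+\Big(1+\frac\varepsilon2\Big)\frac{\tau Q}2\Big)\Big).$$

Write $s=I/\sqrt M$. Then $k/\mu=(1+o(1))\alpha$, $\alpha\tau=s$ and $\alpha\ell/\tau=sM/2$. Also $\alpha^2/s\le\alpha^2/I^2=o(1)$. Consequently,
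$$\mathbb E\big[e^{-\theta\sum_ih(x_i)}\mid z\big]\le\exp\Big(-\theta\sum_ih(z_i)+\theta(1+\varepsilon)\frac s2(M+Q)\Big).$$
The $z_i$ are independent, and the exponent is a sum of $2\theta$-Lipschitz functions of them. Lemma 11 and $\mathbb EQ\le\sigma^2$ complete the proof. ∎

Let $C_1$ be the constant for $K=\varepsilon=1$. The following consequence is needed in Section 4.

**Corollary 4.** *If $C_1\ell\le M\le I^{-2}$ and $0<\theta\le\mu/\sqrt M$, then*
$$-\frac1\theta\ln\mathbb Ee^{-\theta\sigma'^2}\ge\sigma^2+\frac12\Big(1-\frac{2\lambda\sigma^2}n\Big)_+-\frac I{\sqrt M}(M+\sigma^2)-\frac{(1+4\theta)\sigma^2}\lambda .$$
*If $\sigma^2\ge M$, the right-hand side is at least $5\sigma^2/6$.*

*Proof.* Take $h(u)=\max\{u(1-u),(n-1)/n^2\}$, so that $\sum_ih(x_i)=\sigma'^2$. We have
$$\mathbb Eh(z_i)\ge(1-1/\lambda)q_i(1-q_i)+\Pr(z_i\in\{0,1\})/(2n)$$
and $\Pr(z_i\in\{0,1\})\ge1-2\lambda q_i(1-q_i)$. Lemma 3 gives the first claim. The second follows because $I/\sqrt M$ and $(1+4\theta)/\lambda$ tend to zero. ∎

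**Theorem 5.** *For every constant $\varepsilon>0$ there is a constant $C$ such that the following holds. Suppose that $C\ell\le M\le L$ and $CM\le\mu\,b(M)$. On every function with a unique optimum, and under every selection rule, the UMDA with margins satisfies*
$$\Pr(T\le N)\le Ne^{-(1-\varepsilon)M}\qquad\text{for all }N.$$

*Proof.* By symmetry, the optimum is $1^n$. It suffices to prove the bound with $17\varepsilon$ in place of $\varepsilon$, for $\varepsilon\le1/100$. Write $b=b(M)$. The assumptions give $I\sqrt M\le b$. They also give $M=o(n)$, since $\mu b\le n/(2\ln M)$.

**Step 1.** We define a potential. With $g_-$ from Lemma 13, let
$$h(u)=g_-(u)-\frac{(u-1+1/n+\varepsilon)_+^2}{2\varepsilon},\qquad G=\sum_ih(q_i).$$
The function $h$ is $1$-Lipschitz, and $h(u)+u^2/(2\varepsilon)$ is convex. It is constant on $[0,1/n]$ and non-increasing on $[1-1/n,1]$, so $h(\operatorname{cap}(u))\ge h(u)$. The subtracted term is at most $\varepsilon u$, whence
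$$(1-\varepsilon)D-\varepsilon M\le G\le D.$$

**Step 2.** We bound its change in one generation. Let $\Gamma=\sum_i(\mathbb Eg_-(z_i)-g_-(q_i))$. Every summand is non-negative by convexity. The subtracted term in $h$ has second derivative at most $1/\varepsilon$, so
$$\sum_i\mathbb Eh(z_i)\ge G+\Gamma-\frac{D}{2\varepsilon\lambda}.$$
Apply Lemma 3 with $\theta=1$, and use $\sigma^2\le D$ and $1/\lambda\le b/(CM)$. For large $C$,
$$\ln\mathbb Ee^{-G'}\le-G-\Gamma+\frac{(1+\varepsilon)b}2\Big(1+\frac DM\Big)+\frac{\varepsilon bD}M.\tag{1}$$

*Case 1: $D\le(1-12\varepsilon)M$.* At most $\varepsilon n$ positions have $q_i>M/(\varepsilon n)$. Lemma 13(c) gives $\Gamma\ge(1-2\varepsilon)b$. The right-hand side of (1) is therefore at most $-G-2\varepsilon b$.

*Case 2: $D>(1-12\varepsilon)M$.* Since $M\to\infty$, the right-hand side of (1) is at most
$$-(1-\varepsilon)D+\varepsilon M+1+2D/M\le-(1-16\varepsilon)M.$$

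**Step 3.** In both cases,
$$\mathbb Ee^{-G'}\le e^{-2\varepsilon b}e^{-G}+e^{-(1-16\varepsilon)M}.$$
Initially $D=n/2$, so $G\ge M$. By induction, in every generation the unconditional expectation of $e^{-G}$ is at most $e^{-(1-16\varepsilon)M}/(\varepsilon b)$.

As $b\ge I\sqrt M\ge e^{-\ell}$ and $M\ge C\ell$, this is at most $e^{-(1-17\varepsilon)M}$. Given the model, each sample is optimal with probability at most $e^{-D}\le e^{-G}$. A union bound over the first $N$ samples completes the proof. ∎

## 4 Runtime of the UMDA on OneMax

We now consider truncation selection on OneMax. Give each individual the *key* $Z+\xi$, where $Z$ is its number of zeros and $\xi$ is independent and uniform on $[0,1]$. The algorithm selects the $\mu$ smallest keys.

Let the *cutoff* $\chi$ be the $(\mu+1)$-st smallest key. Let $\beta$ be the probability, given $\chi$, that a fresh key exceeds $\chi$. Then $\beta$ is distributed as the $k$-th smallest of $\lambda$ independent uniform variables. In particular, for $\varepsilon\in(0,1)$,
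$$\mathbb E\frac{\alpha+\beta}{1-\beta}=\frac{2k}\mu,\qquad\Pr(|\beta-\alpha|>\varepsilon\alpha)\le2e^{-\varepsilon^2k/4}.\tag{2}$$
The identity is a beta integral, and the inequality is a Chernoff bound.

**Lemma 6.** *Given $\chi$, the frequencies $x_1,\dots,x_n$ are negatively associated, and*
$$\mu x_i\sim\operatorname{Bin}\big(\mu,\ q_i-s_iq_i(1-q_i)\big),\qquad s_i=\frac{\Pr(Y_i=j)}{1-\beta}.$$
*Here $j=\lfloor\chi\rfloor$, and $Y_i$ is a Poisson-binomial variable with $|\operatorname{Var}Y_i-\sigma^2|\le1/4$ and $\Pr(Y_i>j)\le\beta\le\Pr(Y_i\ge j)$.*

*Proof.* Given $\chi$, the selected individuals, in random order, are independent samples conditioned on $Z+\xi<\chi$. With $B=\mathbf 1[\xi\ge\chi-j]$, this condition reads $Z+B\le j$.

Let $Y_i$ be $Z+B$ without the contribution of position $i$. Then
$$1-\beta=\Pr(Y_i<j)+(1-q_i)\Pr(Y_i=j).$$
A selected individual has a zero at position $i$ with probability $q_i\Pr(Y_i<j)/(1-\beta)$. This gives the stated distribution and the inequalities for $\beta$.

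Now let $U$ be independent and uniform on $\{0,\dots,j\}$. Conditioning on $Z+B\le j$ gives the bits the same law as conditioning on $Z+B+U=j$. Negative association follows from Lemma 2(4). ∎

### 4.1 Large parent population size

Two effects have to be controlled together. When $\sigma^2$ is large, the number of zeros decreases, but individual marginals may drift to the wrong border. When $\sigma^2$ is small, each marginal receives a clear signal, but the margins may add zeros faster than selection removes them. We use one potential for each effect, scaled so that whichever of them can increase is negligible beside the other.

**Theorem 7.** *For every constant $\varepsilon>0$ there is a constant $C$ such that the following holds. Suppose that $\max\{L,C\ell\}\le M=o(n)$ and $\mu I/\sqrt M\ge C\ln n$. Then the UMDA with margins optimises OneMax in expected time*
$$O\Big(\frac{\sqrt M}I\,\lambda n\log n+e^{(1+\varepsilon)M}\Big).$$

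*Proof.* It suffices to prove the bound with $30\varepsilon$ in place of $\varepsilon$, for $\varepsilon\le1/100$. Put
$$s=\frac I{\sqrt M},\qquad\rho=\frac{\varepsilon s}{16n},\qquad\zeta=(\lambda n)^{-3},\qquad\theta=K\ln n,\qquad a=\frac\theta{1-\varepsilon}.$$
Choose the constant $K$ so that $ne^{-\varepsilon\theta/2}\le\zeta$. Then take $C$ large enough that $\theta\le\varepsilon^3\mu s$. Note that $1/\mu\le s\le\alpha$, that $b(M)\le sM$, and that $\theta n\zeta=o(\rho)$.

**Step 1.** We define the potential. With $g=g_+$ from Lemma 13 and $G=\sum_ig(q_i)$, let
$$V_1=\prod_i\big(1+e^{a(q_i-\varepsilon)}\big),\qquad V_2=e^{\theta(G-(1+25\varepsilon)M)},\qquad V=V_1+V_2.$$
We always have $0\le\ln V\le2\theta n$.

To compare the two terms, put $\bar q_i=\varepsilon(1-q_i)/(1-\varepsilon)$ and $\psi_i=\min\{q_i,\bar q_i\}$. Then
$$V_1=e^{\theta D}\prod_i\big(e^{-\theta q_i}+e^{-\theta\bar q_i}\big),\qquad\varepsilon q_i(1-q_i)\le\psi_i\le\frac{q_i(1-q_i)}{1-\varepsilon}.$$
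Since $\max\{q_i,\bar q_i\}\ge\varepsilon$, the $i$-th factor lies between $e^{-\theta\psi_i}$ and $e^{-\theta\psi_i/2}(1+e^{-\varepsilon\theta/2})$. Together with $D-\varepsilon M\le G\le D$, this yields
$$\frac{V_2}{V_1}\le\exp\Big(\theta\Big(\frac{\sigma^2}{1-\varepsilon}-(1+25\varepsilon)M\Big)\Big),\qquad\frac{V_1}{V_2}\le2\exp\Big(\theta\Big(2M-\frac{\varepsilon\sigma^2}2\Big)\Big).\tag{3}$$

**Step 2.** We estimate the effect of selection. Call $\chi$ *typical* if $|\beta-\alpha|\le\varepsilon\alpha$. As $k\ge\mu s\ge C\ln n$, by (2) the cutoff is typical with probability at least $1-\zeta$.

For typical $\chi$, Lemma 12(a) with $w=\max\{\sigma^2,M\}+1$ gives
$$s_i\ge\hat s:=\frac{(1-3\varepsilon)I}{\max\{\sigma,\sqrt M\}}.$$
Let $\hat q_i=q_i-\hat sq_i(1-q_i)$ and $\mu\hat x_i\sim\operatorname{Bin}(\mu,\hat q_i)$. Given a typical $\chi$, the variable $\hat x_i$ stochastically dominates $x_i$. By Lemma 6, for non-negative, non-decreasing $f_i$,
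$$\mathbb E\Big[\prod_if_i(x_i)\Bigm|\chi\Big]\le\prod_i\mathbb Ef_i(\hat x_i).\tag{4}$$
We also have $q_i\le2\hat q_i$ and $\hat q_i(1-\hat q_i)\le2q_i(1-q_i)$.

Let $d_i\in[0,1]$ be the right derivative of $g$ at $\hat q_i$. Convexity and Lemma 13(a) give $\hat q_i(1-d_i)\le\hat q_i-g(\hat q_i)\le\varepsilon M/n$. Hence $\sum_id_iq_i(1-q_i)\ge\sigma^2-2\varepsilon M$. Using $g(\hat q_i)\le g(q_i)-d_i(q_i-\hat q_i)$ and Lemma 13(b), we get
$$\Delta:=\sum_i\mathbb Eg(\hat x_i)-G\le(1+\varepsilon)sM-\hat s(\sigma^2-2\varepsilon M).$$
Thus $\Delta\le(1+3\varepsilon)sM$ always. If $\sigma^2\ge(1+20\varepsilon)M$, then $sM\le(1-8\varepsilon)I\sigma$, and so
$$\Delta\le(1-7\varepsilon)I\sigma-(1-5\varepsilon)I\sigma=-2\varepsilon I\sigma.\tag{5}$$
Capping does not increase $g$, so $G'\le\sum_ig(x_i)$.

**Step 3.** We show that in every state
$$\mathbb E\ln V'\le(1-\rho)\ln V+\rho.\tag{6}$$

*Case 1: $\sigma^2\ge16M/\varepsilon$.* Apply Corollary 4 with $C_1\ell$ in place of $M$. Markov's inequality gives $\Pr(\sigma'^2<\sigma^2/2)\le e^{-\theta\sigma^2/3}\le\zeta$. Outside this event, $V_1'\le\zeta V_2'$ by (3).

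Both $\ln V'$ and $|\ln V_2'|$ are $O(\theta n)$. So this event and the atypical cutoffs contribute only $O(\theta n\zeta)$ to the expectation. By (5) and $I\sigma\ge s$,
$$\mathbb E\ln V'\le\ln V_2-2\varepsilon\theta I\sigma+O(\theta n\zeta)\le\ln V-\varepsilon\theta s\le(1-\rho)\ln V.$$

*Case 2: $\sigma^2<16M/\varepsilon$.* Now $\hat s\ge\varepsilon s$. Fix a typical $\chi$. By Lemma 11 and $q_i(1-q_i)\ge1/(2n)$,
$$\mathbb Ee^{a\hat x_i}\le\exp\big(aq_i-aq_i(1-q_i)(\hat s-2a/\mu)\big)\le e^{aq_i-4a\rho}.$$
For $y=e^{a(q_i-\varepsilon)}\le e^\theta$ we have
$$\ln\frac{1+y}{1+ye^{-4a\rho}}\ge\frac{(1-e^{-4a\rho})y}{1+y}\ge\frac{2a\rho\ln(1+y)}{1+\ln(1+y)}\ge\rho\ln(1+y).$$
Capping adds at most $e^{a(1/n-\varepsilon)}\le\zeta/n$ to each factor of $V_1'$. So (4) gives
$$\mathbb E[V_1'\mid\chi]\le(1+2\zeta)V_1^{1-\rho}.$$

For the other term, (4) and Lemma 11 give
$$\mathbb E[V_2'\mid\chi]\le V_2\exp\big(\theta(\Delta+2\varepsilon^3s\sigma^2)\big).$$
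If $\sigma^2\ge(1+20\varepsilon)M$, we use (5) and $2\varepsilon^3s\sigma^2\le\varepsilon I\sigma$. The bound is then at most $V_2e^{-\varepsilon\theta s}\le V_2^{1-\rho}$. Otherwise (3) gives $V_2\le V_1e^{-3\varepsilon\theta M}$, and the bound is at most
$$V_2e^{2\theta sM}\le V_1e^{-2\varepsilon\theta M}\le\zeta V_1^{1-\rho}.$$
Either way, by concavity,
$$\mathbb E[V'\mid\chi]\le(1+3\zeta)\big(V_1^{1-\rho}+V_2^{1-\rho}\big)\le(1+3\zeta)2^\rho V^{1-\rho}.$$
Jensen's inequality now gives (6), because atypical cutoffs contribute at most $2\theta n\zeta=o(\rho)$.

**Step 4.** Call a generation *good* if $\ln V<3$. In a good generation, $V_1<e^3$ implies $q_i\le2\varepsilon$ for all $i$, and $V_2<e^3$ implies $D\le(1+27\varepsilon)M$. Each sample is then optimal with probability at least
$$e^{-D/(1-2\varepsilon)}\ge p:=e^{-(1+30\varepsilon)M}.$$
Let $N_1$ be the expected number of good generations, up to and including the generation that first samples the optimum. A good generation succeeds with probability at least $\lambda p/(1+\lambda p)$, so $N_1\le1+1/(\lambda p)$.

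**Step 5.** Let $N_2$ be the expected number of the other generations in the same period, and let $Y=\ln(1+\ln V)\ge0$. By (6) and concavity,
$$\mathbb EY'-Y\le\rho\,\frac{1-\ln V}{1+\ln V}.$$
This is at most $\rho$ in a good generation and at most $-\rho/2$ in any other. Initially $Y=O(\log n)$.

Sum the drift until the optimum is sampled or a fixed horizon is reached, and let the horizon grow. This gives $\rho N_2/2\le O(\log n)+\rho N_1$. Therefore
$$\mathbb ET\le\lambda(N_1+N_2)=O\big(\lambda\log n/\rho+1/p\big).\qquad∎$$

### 4.2 Small parent population size

For polylogarithmic $\lambda$ we have $L=(1+o(1))I^{-2}$. The last condition of Theorem 7, with $M=L$, then asks that $\mu I^2$ be at least a large multiple of $\ln n$. We show that this is necessary up to the constant, even when the load is far below $\ln n$.

**Theorem 8.** *There is a constant $c>0$ such that, if $\lambda\le\ln^2n$ and $\mu I^2\le c\ln n$, then with probability $1-o(1)$ the UMDA with margins needs more than $\exp(n^{2/3})$ evaluations on OneMax.*

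*Proof.* Let $C_0$ be the constant of Lemma 12(b), and put
$$M=10^{-4}\min\{I^{-2},\mu\},\qquad a=\frac{24C_0\mu I}{\sqrt M}+3\ln\mu,\qquad\theta=\frac aM,\qquad R=n^{0.03}.$$
Then $M/\ell\to\infty$ and $a=o(\mu)$. Since $\mu I/\sqrt M=100\max\{\mu I^2,\sqrt\mu I\}$, we have $a\le0.01\ln n$ for small $c$.

**Step 1.** Let $\varphi(u)=e^{au}-1$, which is $A$-Lipschitz on $[0,1]$ for $A=ae^a\le R$. Define
$$\Phi=\sum_i\varphi(q_i),\qquad F=e^{-\theta(\sigma^2-M)},\qquad W=\Phi-16\mu e^aF.$$
As $F\le e^a$, we have $0\le\Phi-W\le R$. Hence $D-R\le W\le RD$.

**Step 2.** We show that
$$\mathbb EW'-W\ge\frac{\sigma^2}{2\mu}\qquad\text{whenever }D\le n^{0.9}.\tag{7}$$
Capping lowers $\varphi(x_i)$ by at most $Ax_i/n$, and $\mathbb Ex_i\le q_i$. Its total expected cost is thus at most $AD/n=o(1/\mu)$. Moreover, Corollary 4 gives
$$\mathbb EF'\le e^{-\theta/4}F\quad\text{if }\sigma^2\le4M,\qquad\mathbb EF'\le e^{-2a}\quad\text{if }\sigma^2\ge4M.\tag{8}$$
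For the first bound, note that the two subtracted terms in Corollary 4 total at most $5I\sqrt M+(4M+16a)/\lambda\le0.1$.

*Case 1: $\sigma^2\le M$.* Apply Lemma 3 to the convex function $\varphi/A$, with $1$ in place of $\theta$. By Jensen's inequality,
$$\mathbb E\sum_i\varphi(x_i)\ge\Phi-A(2I\sqrt M+4M/\lambda)\ge\Phi-A/2.$$
Also $F\ge1$ and $1-e^{-\theta/4}\ge a/(8\mu)$. By (8), the second term of $W$ gains at least $2A$ in expectation. The total drift is at least $1$, which proves (7).

*Case 2: $\sigma^2>M$.* Lemma 12(b) and (2) give $\mathbb Es_i\le2C_0I/\sqrt M\le a/(12\mu)$.

Let $\tilde q_i=q_i-s_iq_i(1-q_i)$, so that $\tilde q_i(1-\tilde q_i)\ge(1-s_i)q_i(1-q_i)$. Since $a=o(\mu)$, the binomial moment generating function satisfies
$$\ln\mathbb E[e^{ax_i}\mid\chi]\ge a\tilde q_i+\frac{a^2\tilde q_i(1-\tilde q_i)}{3\mu}\ge aq_i+aq_i(1-q_i)\Big(\frac a{3\mu}-2s_i\Big).$$
Averaging over $\chi$ with Jensen's inequality yields
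$$\mathbb Ee^{ax_i}\ge\exp\Big(aq_i+\frac{a^2q_i(1-q_i)}{6\mu}\Big)\ge e^{aq_i}+\frac{q_i(1-q_i)}\mu.$$
So $\Phi$ gains at least $\sigma^2/\mu$ before capping. By (8), the second term of $W$ loses at most $16\mu e^{-a}\le16/\mu^2$. This proves (7).

**Step 3.** We bound the fluctuations of $W$. For a fixed set $S$ of $\mu$ sample indices, let $\Phi_S$ be the value that $\Phi'$ would take if $S$ were selected. It is a sum of independent terms, and its mean $m$ does not depend on $S$.

Put $X=W'-m$, so that $|X|\le R+\max_S|\Phi_S-m|$. Apply Lemma 11 and sum over the at most $2^\lambda$ sets $S$ and both signs. This gives
$$\mathbb Ee^{y|X|}\le\exp(R+y^2R^2\sigma^2)\qquad\text{for }0\le y\le1/R.\tag{9}$$
Let $\eta=R^{-6}$. We claim that
$$\ln\mathbb Ee^{-\eta X}+\eta\,\mathbb EX=O(\eta\sigma^2/R).\tag{10}$$

If $\sigma\ge R^4/4$, then (9) and Jensen's inequality bound the left-hand side by $2R+2\eta^2R^2\sigma^2$. This proves (10), as $\eta\sigma^2\ge R^2/16$.

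If $\sigma<R^4/4$, put $y_0=1/(2R^2\sigma)\ge2\eta$. By (9),
$$\mathbb Ee^{y_0|X|}\le\big(\mathbb Ee^{Ry_0|X|}\big)^{1/R}\le e^2.$$
Furthermore,
$$e^{-\eta X}\le1-\eta X+\eta^2X^2e^{\eta|X|}\le1-\eta X+8(\eta/y_0)^2e^{y_0|X|}.$$
The left-hand side of (10) is therefore $O(\eta^2R^4\sigma^2)$, which proves the claim.

Since $\mu=o(R)$, (7) and (10) show that $\mathbb Ee^{-\eta W'}\le e^{-\eta W}$ whenever $D\le n^{0.9}$.

**Step 4.** If $D>n^{0.9}$, Lemma 3 with $h(u)=u$ gives $\mathbb Ee^{-\eta\sum_ix_i}\le e^{-\eta D/2}$. As $W'\ge\sum_ix_i-1-R$, it follows that $\mathbb Ee^{-\eta W'}\le\exp(-n^{0.7})$. The initial value of $e^{-\eta W}$ satisfies the same bound.

By induction, the unconditional expectation of $e^{-\eta W}$ in generation $t$ is at most $(t+1)\exp(-n^{0.7})$. Given the model, a sample is optimal with probability at most $e^{-D}\le e^{-\eta W}$. Hence $\Pr(T\le N)\le N^2\exp(-n^{0.7})$, and the theorem follows. ∎

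## 5 The Efficiency Threshold

Define
$$I^*=\begin{cases}\sqrt{(\ln n)/\lambda}&\text{if }\lambda\le\ln^2n,\\[2pt] b(\ln n)/\sqrt{\ln n}&\text{if }\lambda>\ln^2n.\end{cases}$$

**Corollary 9.** *There is a constant $C$ such that the UMDA with margins optimises OneMax in expected polynomial time if $I\ge CI^*$. If $I=o(I^*)$, it needs superpolynomial time with probability $1-o(1)$. For $\lambda>\ln^2n$, the latter statement holds for every function with a unique optimum and every selection rule.*

*Proof.* First let $\lambda\le\ln^2n$. If $I\ge CI^*$, take $M=I^{-2}\le\ln n$. Then $\mu I/\sqrt M=\mu I^2\ge(C^2/2)\ln n$, and Theorem 7 applies. If $I=o(I^*)$, Theorem 8 applies.

Now let $\lambda>\ln^2n$, so that $\mu\,b(\ln n)\ge(\ln^2n)/2$. If $I\ge CI^*$, then $L\le\ln n$. Take $M=C'\ln n$, with a constant $C'\ge1$ large enough for the condition on $\ell$ in Theorem 7. Then $\mu I/\sqrt M\ge C\ln n/(2\sqrt{C'})$, so the theorem applies for large $C$.

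If instead $I=o(I^*)$, take
$$M=\min\{(I^*/(2I))^2,\ \ln\ln n\}\cdot\ln n.$$
Then $I\sqrt M\le b(\ln n)/2\le b(M)$, so $M\le L$. Also $M=\omega(\log n)$ and $M=o(\mu\,b(M))$. Theorem 5 gives the claim. ∎

Since $\alpha=(1+o(1))I/\sqrt{2\ln(1/I)}$, the threshold can be expressed in terms of the discarded fraction.

**Table 2.** Order of the discarded fraction $\alpha$ at the threshold.

| Population size | Threshold |
|---|---|
| $\omega(\log n)\le\lambda\le\ln^2n$ | $\sqrt{\dfrac{\log n}{\lambda\log(\lambda/\log n)}}$ |
| $\ln^2n\le\lambda\le n/\ln\ln n$ | $\dfrac1{\sqrt{\log n\,\log\log n}}$ |
| $n/\ln\ln n\le\lambda\le n^{O(1)}$ | $\dfrac n{\lambda\log\log n\,\sqrt{\log n\,\log(\lambda\log n/n)}}$ |

For $\lambda=n^{1+\Omega(1)}$, the last row corresponds to $k=\Theta(n/(\log n\log\log n))$ discarded individuals.

Taking $M=L$ in Theorems 5 and 7, and noting that $\mu I/\sqrt L=\mu\,b(L)/L$, also gives exact exponents.

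**Corollary 10.** *The expected optimisation time on OneMax satisfies the following.*

1. *If $L=\omega(\log n)$ and $\mu\,b(L)=\omega(L\log n)$, then $\mathbb ET=e^{(1+o(1))L}$.*
2. *Let $\alpha=(c+o(1))/\sqrt{\ln n\ln\ln n}$ for a constant $c>0$, and let $\lambda=\omega(\log^2n)$ and $\lambda=o(n/\log\log n)$. Then $L=(1+o(1))(\ln n)/c^2$, and*
$$n^{1/c^2-o(1)}\le\mathbb ET\le n^{1/c^2+o(1)}+O(\lambda n\log^2n).$$

## 6 Conclusion

The $(\mu,\lambda)$ EA on OneMax and the UMDA on LeadingOnes must discard about $63\%$ of their offspring. The UMDA on OneMax needs to discard only a vanishing fraction. We have determined this fraction for all polynomial population sizes. It is set by genetic drift below $\lambda\approx\log^2n$ and by the margins above that size. In the range of Corollary 10(1), no function with a unique optimum and no selection rule improves on the exponent that truncation selection achieves on OneMax.

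We have not determined the constant in the condition $\mu I^2=\Theta(\log n)$ for small populations, and we do not claim that the polynomial term in Theorem 7 is tight. It would also be interesting to know how the threshold of a linear function depends on its weights.

## A Appendix

**Lemma 11.** *Let $mz\sim\operatorname{Bin}(m,q)$, and let $h$ be $K$-Lipschitz with $K\le m$. Then $\mathbb Ee^{h(z)-\mathbb Eh(z)}\le e^{K^2q(1-q)/m}$.*

*Proof.* Reveal the trials $B_1,\dots,B_m$ one at a time. The increments of the Doob martingale of $h(z)$ have the form $d_j(B_j-q)$, where $d_j$ is determined by the earlier trials and $|d_j|\le K/m\le1$. Apply $e^u\le1+u+u^2$, valid for $|u|\le1$, to each increment. ∎

**Lemma 12.** *Let $Y$ be Poisson-binomial with variance $v$, and let $\Pr(Y>j)\le\beta\le\Pr(Y\ge j)$.*

*(a) For every constant $\varepsilon\in(0,1)$ there is a constant $C$ such that, if $\beta\le2\alpha$ and $w\ge\max\{v,C\ell\}$, then $\Pr(Y=j)\ge(1-\varepsilon)\beta\sqrt{2\ell/w}$.*

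*(b) There is an absolute constant $C_0$ such that, if $v\ge C_0\ell$, then $\Pr(Y=j)\le C_0(\alpha+\beta)\sqrt{\ell/v}$.*

*Proof.* Let $\Lambda(\tau)=\ln\mathbb Ee^{\tau Y}$. For $\tau\ge0$, define the tilted law $\Pr_\tau(Y=u)=e^{\tau u-\Lambda(\tau)}\Pr(Y=u)$. It is Poisson-binomial, with mean $\Lambda'(\tau)$ and variance $\Lambda''(\tau)\in[e^{-\tau}v,e^\tau v]$.

(a) Put $\tau=(1-\varepsilon/2)\sqrt{2\ell/w}$, which is small for large $C$. Let $m=\Lambda'(\tau)$ and $H(u)=\Pr(Y\ge u)$. If $H(j+1)\le e^{-\tau}H(j)$, then $\Pr(Y=j)\ge(1-e^{-\tau})\beta$, and we are done.

Suppose otherwise. By log-concavity, $H(u+1)>e^{-\tau}H(u)$ for all $u\le j$. Lemma 2(1), applied to the tilted law, gives $\Pr(Y=u+1)\le e^{-\tau}\Pr(Y=u)$ for all $u\ge m+1$. Hence $j<m+1$.

By Chebyshev's inequality, $\Pr_\tau(|Y-m|\le2\sqrt w)\ge1/2$. With $j_0=\lceil m-2\sqrt w\rceil$, it follows that
$$H(j_0)\ge\tfrac12\exp\big(\Lambda(\tau)-\tau m-2\tau\sqrt w\big).$$
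Moreover,
$$\tau m-\Lambda(\tau)=\int_0^\tau u\Lambda''(u)\,du\le e^\tau\tau^2w/2\le(1-\varepsilon/2)\ell.$$
Since $j+1-j_0\le2\sqrt w+2$, we obtain
$$\beta\ge H(j+1)\ge e^{-\tau(2\sqrt w+2)}H(j_0)\ge e^{-(1-\varepsilon/2)\ell-O(\sqrt\ell)}>2\alpha,$$
a contradiction.

(b) Put $\tau=4\sqrt{\ell/v}$, which is at most $0.1$ for large $C_0$. Then $\Lambda'(\tau)\ge\mathbb EY+3.6\sqrt{\ell v}$.

Suppose that $j\le\mathbb EY+2\sqrt{\ell v}$. By Lemma 2(1), the tilted mass function is non-decreasing on $[j,j+1/\tau]$. Thus $\beta\ge\lfloor1/\tau\rfloor e^{-1}\Pr(Y=j)$, which gives the claim.

For larger $j$, tilt by $\tau/2$ and apply Lemma 2(2):
$$\Pr(Y=j)\le\frac{e^{\Lambda(\tau/2)-\tau j/2}}{\sqrt v}\le\frac{e^{2.4\ell-4\ell}}{\sqrt v}\le\frac\alpha{\sqrt v}.\qquad∎$$

The last lemma constructs approximations of the identity function on which sampling and the margin together have an almost constant effect. This is where $b(M)$ arises.

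**Lemma 13.** *Let $\varepsilon\in(0,1)$ be constant, $M\to\infty$ and $M=o(n)$. There are convex, non-decreasing, $1$-Lipschitz functions $g_+$ and $g_-$ on $[0,1]$ that vanish on $[0,1/n]$ and have the following properties.*

*(a) $u-\varepsilon M/n\le g_\pm(u)\le u$ for all $u$.*

*(b) If $\mu z\sim\operatorname{Bin}(\mu,q)$, then $\mathbb Eg_+(z)\le g_+(q)+(1+\varepsilon)b(M)/n$.*

*(c) If $\lambda z\sim\operatorname{Bin}(\lambda,q)$ and $1/n\le q\le M/(\varepsilon n)$, then $\mathbb Eg_-(z)\ge g_-(q)+(1-\varepsilon)b(M)/n$.*

*Proof.* Let $K$ be a large constant, $K'=128(K+3)$, $\nu=n/\mu$ and $r_0=\max\{1/n,1/\mu\}$. Define the weights
$$w_+(r)=\mathbf 1\Big[Kr_0\le r\le\frac Mn\Big],\qquad w_-(r)=\big(1+K'\mathbf 1[r\le2Kr_0]\big)\mathbf 1\Big[\frac1n\le r\le\frac{2M}{\varepsilon n}\Big].$$
Let the measure $\pi_\pm$ consist of a unit atom at $1/n$ and the density $2w_\pm(r)/(\nu r)$. Writing $|\pi_\pm|$ for its total mass, put
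$$g_\pm(u)=\frac1{|\pi_\pm|}\int(u-r)_+\,d\pi_\pm(r).$$
These functions have the stated shape.

Uniformly in $\nu$, we have $\ln(2K\max\{1,\nu\})=o(\nu+2\ln M)$. Therefore
$$|\pi_\pm|=(1+o(1))\Big(1+\frac{2\ln M}\nu\Big)=\frac{1+o(1)}{b(M)}.$$
The mean of the normalised measure is at most $1/n+O(M/(n\ln M))=o(M/n)$, which gives (a).

For $mz\sim\operatorname{Bin}(m,q)$, let
$$J(r)=\mathbb E(z-r)_+-(q-r)_+=\mathbb E(r-z)_+-(r-q)_+.$$
The function $J$ is $1$-Lipschitz, with $0\le J(r)\le r$ and $\int_0^1J=\operatorname{Var}(z)/2$. Moreover,
$$J(r)\le\frac{m_4}{|r-q|^3},\qquad\text{where }m_4:=\mathbb E(z-q)^4\le\frac{3q^2}{m^2}+\frac q{m^3}.\tag{11}$$
By construction, $\mathbb Eg_\pm(z)-g_\pm(q)=S_\pm/(n|\pi_\pm|)$, where
$$S_\pm=nJ(1/n)+2\mu\int_0^1\frac{w_\pm(r)J(r)}r\,dr.$$
It remains to show that $S_+\le1+\varepsilon/2$ and $S_-\ge1-\varepsilon/2$ for large $K$.

**Proof of (b).** Here $m=\mu$.

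*Case 1: $q<Kr_0/2$.* For $r\ge Kr_0$, (11) gives $J(r)\le10/(\mu^2r)$. Hence $S_+\le1+20/K$.

*Case 2: $q\ge Kr_0/2$.* Chebyshev's inequality gives $nJ(1/n)\le\Pr(z\le q/2)\le8/K$. By Taylor's formula with integral remainder, $\int_0^1J(r)\,dr/r=\mathbb E[z\ln(z/q)]$. Put $u=z/q-1$. Then
$$(1+u)\ln(1+u)\le u+\frac{u^2}2-\frac{u^3}6+\frac{u^4}3.$$
The moments satisfy $\mathbb Eu=0$, $\mathbb Eu^2\le1/(\mu q)$, $|\mathbb Eu^3|\le1/(\mu q)^2$ and $\mathbb Eu^4\le4/(\mu q)^2$. So $2\mu\,\mathbb E[z\ln(z/q)]\le1+3/(\mu q)$, and $S_+\le1+14/K$.

**Proof of (c).** Here $m=\lambda$ and $q=o(1)$.

*Case 1: $\lambda q\le1/K$.* Then $S_-\ge nJ(1/n)\ge\Pr(z=0)\ge1-1/K$.

*Case 2: $1/(K\lambda)<q\le Kr_0$.* We have $\operatorname{Var}z\ge q/(2\lambda)$ and $m_4\le(K+3)q^2/\lambda^2$. Hölder's inequality gives
$$J(q)^2=\frac{(\mathbb E|z-q|)^2}4\ge\frac{(\operatorname{Var}z)^3}{4m_4}\ge\frac q{32(K+3)\lambda}.$$
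Since $J$ is $1$-Lipschitz and $J(q)\le q$,
$$\int_q^{2q}\frac{J(r)}r\,dr\ge\frac{J(q)^2}{4q}\ge\frac1{K'\lambda}.$$
On this interval $w_-\ge K'$, so $S_-\ge2\mu/\lambda\ge1$.

*Case 3: $q>Kr_0$.* Put $\delta=K^{-1/3}$. By (11), the integral of $J$ over $|r-q|>\delta q$ is at most $m_4/(\delta q)^2\le4\delta q/\lambda$. On the remaining interval $w_-\ge1$. Hence
$$S_-\ge\frac{2\mu}{(1+\delta)q}\Big(\frac{q(1-q)}{2\lambda}-\frac{4\delta q}\lambda\Big)\ge1-10\delta.\qquad∎$$
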